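# Exact Minimax Rates for Online Estimation of Piecewise Polynomial Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online forecasting, from noisy labels, of a sequence whose $k$-th order total variation is at most $C_n$. Baby and Wang (2020) obtained the dynamic regret $\tilde O(n^{\frac1{2k+3}}C_n^{\frac2{2k+3}})$, and later efficient methods also lose powers of $\log n$. We give an $O(n\log n)$-time policy that *loses no logarithmic factor* and knows neither $C_n$ nor $n$. With a matching lower bound, this determines the minimax regret *jointly in the horizon, radius, noise level and range*, up to constants that depend only on $k$. For Gaussian noise the noise level may also be unknown. A variant handles adversarial and finite-variance labels. It removes the factor $(\log n)^{4/3}$ from the best known dynamic regret for strongly convex losses, and gives a bound without multiplicative logarithms at every order $k$.

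## 1 Introduction

Bounded higher order total variation is a standard model for a trend that is smooth for long stretches and then turns abruptly. When all the data are available at once, the optimal error over this class has been known up to constants since the 1990s. Baby and Wang (2020) showed that an efficient forecaster, which sees only the past, can come within polylogarithmic factors of that error. We show that these factors are unnecessary, and we identify the additive terms that forecasting does cost.

We first fix notation. Intervals are sets of integers, and $[n]=\{1,\dots,n\}$. We put $m=k+1$ and assume $n\ge k+2$. Sequences are zero at times $t\le0$, and $\nabla u_t=u_t-u_{t-1}$. The usual difference operator is $D^{r+1}u=(\nabla^{r+1}u_t)_{t=r+2}^n$. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, $\|u\|_J^2=\sum_{t\in J}|u_t|^2$, $\|u\|=\|u\|_{[n]}$ and $\|u\|_1=\sum_t|u_t|$. **The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $k$.**

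> **Interaction protocol**
> 1. The agent commits to a policy, and the adversary fixes $\theta\in\mathbb R^n$.
> 2. In round $t=1,\dots,n$, the agent predicts $\hat y_t$ and then sees $y_t=\theta_t+\epsilon_t$.
> 3. The dynamic regret is $R_n=\sum_{t=1}^n(\hat y_t-\theta_t)^2$.

The class of interest and the classical offline rate are

$$\mathrm{TV}^k(C_n,B)=\{\theta:\ n^k\|D^{k+1}\theta\|_1\le C_n,\ \|\theta\|_\infty\le B\},\qquad \rho_k(C,\sigma)=n^{\frac1{2k+3}}C^{\frac2{2k+3}}\sigma^{\frac{4k+4}{2k+3}}.$$

**Where the logarithms come from.** Existing analyses cut time into bins on which the trend is nearly polynomial. Each bin costs a logarithm for locating it and a logarithm for learning its polynomial from scratch. Most analyses also charge $B^2$ per bin, which inflates the leading term when $B\gg\sigma$. To reach $\rho_k$, the average cost of a bin must fall to $O(\sigma^2)$.

## 2 Summary of results

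**Assumptions.** The main theorem uses two assumptions.

- **(A1)** The noise is adapted to a filtration $(\mathcal F_t)$, and $\mathbb E[e^{s\epsilon_t}\mid\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}$ for all real $s$.
- **(A2)** The agent knows $\sigma>0$ and an upper bound $k\ge0$ on the order.

The noise need not be independent, and the agent needs no bound on $\theta$. Section 5 relaxes (A1) and, separately, the knowledge of $\sigma$.

**Our contributions.**

- We prove that the minimax regret over $\mathrm{TV}^k(C_n,B)$ is of order
$$\Psi_k:=\min\Big\{nB^2,\ \ \rho_k(C_n,\sigma)+\sigma^2\log\Big(1+\frac{nB^2}{\sigma^2}\Big)+B^2+\frac{BC_n}{n^k}\Big\}\tag{1}$$
for all $C_n\ge0$ and $B,\sigma>0$. Our policy, `Warm-Tree`, attains it in $O(n\log n)$ time and also has a high-probability guarantee.
- We obtain the regret $O(n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}+\log n)$ for adversarial labels, for noise with only a finite variance, and for strongly convex losses in any dimension.
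- For trends with $J_n$ knots and $B\ge\sigma$, we show that the minimax regret is of order $J_n(B^2+\sigma^2\log(en/J_n))$.

**Notes on key novelties.** Three ideas produce these results.

1. *Warm starts.* The expert for a bin of length $h$ also fits the preceding $mh$ labels. Its learning cost falls from $\log h$ to a constant. We construct partitions on which these windows have bounded overlap.
2. *Filter, then extrapolate.* We aggregate estimates of $\theta_t$ after seeing $y_t$, and forecast by extrapolating these estimates. This removes $B$ from the leading term.
3. *Cancellation across scales.* Adversarial labels can make a warm start misleading. We bound the damage by the gain available on a finer partition, and cancel the two by averaging over nested partitions.

## 3 Related Work

**Non-parametric regression.** The offline rate is due to Mammen and van de Geer (1997) and Donoho and Johnstone (1998); see also Tibshirani (2014). Our partitions refine the adaptive splitting of Birman and Solomjak (1967). Offline, economical coding of multiscale approximations is known to avoid logarithmic losses (Birgé and Massart, 2000; Cohen et al., 2001).

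**Prediction of bounded variation sequences.** For $k=0$, Baby and Wang (2019) found the dependence on $n$, $C_n$ and $\sigma$ up to logarithms. Baby and Wang (2020) treated every $k$ with `Ada-VAW`, whose guarantee is the theorem we improve. Baby, Zhao and Wang (2021) aggregated experts on dyadic intervals for $k=0$. Chatterjee and Goswami (2022) extended this to every $k$, with spatially local guarantees. Their oracle inequality charges order $(B^2+\sigma^2\log n)\log n$ per piece.

| Policy | Orders | Leading term ($B,\sigma$ fixed) | Time |
|---|---|---|---|
| Baby and Wang (2019) | $k=0$ | $n^{1/3}C_n^{2/3}\,\mathrm{polylog}\,n$ | $O(n\log n)$ |
| Baby and Wang (2020) | all | $n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}\,\mathrm{polylog}\,n$ | $O(n^2)$ |
| Chatterjee and Goswami (2022) | all | $n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}\,\mathrm{polylog}\,n$ | near-linear |
| **This paper** | all | $n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}$ | $O(n\log n)$ |

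**Dynamic regret with curved losses.** Baby and Wang (2021, 2023) handled adversarial exp-concave losses for $k=0,1$. Wang, Zhao and Zhou (2026) cover every order, up to logarithmic factors. For $\mu$-strongly convex, $G$-Lipschitz losses and $k=0$, Yibo Wang et al. (2026) prove the dimension-free bound
$$O\big((G^2/\mu)\log n+(G^4nC_n^2/\mu)^{1/3}(\log n)^{4/3}\big).$$
Corollary 7 removes the factor $(\log n)^{4/3}$. Unlike these papers, we do not treat general exp-concave losses.

**Competitive online non-parametric regression.** For a fixed, known, bounded class, entropy arguments can yield optimal rates without an efficient algorithm (Yang and Barron, 1999; Rakhlin and Sridharan, 2014). Efficient chaining methods (Gaillard and Gerchinovitz, 2015; Liautaud et al., 2025) reach the optimal exponents for Hölder and Besov classes. We use chaining only in the analysis.

**Aggregation.** Our weights are partition tree weighting (Veness et al., 2013), a form of context tree weighting (Willems et al., 1995). Kozat et al. (2007) combined such weights with least squares experts. The temperature $4\sigma^2$ comes from offline aggregation (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008). The update in Section 5.2 borrows from Wintenberger (2017) and Catoni (2012). Moulin et al. (2025) study expert advice under second-moment assumptions.

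## 4 Main results

Complete proofs are in the appendix.

### 4.1 Limitations of all forecasters

**Proposition 1 (Lower bound).** *Let the noise be i.i.d. $N(0,\sigma^2)$. Every policy, even a randomized one that knows all the parameters, satisfies $\sup_{\theta\in\mathrm{TV}^k(C_n,B)}\mathbb ER_n\gtrsim\Psi_k$.*

In (1), $\rho_k$ is the offline cost. The other three summands are the costs of learning the initial level, guessing the first value, and being surprised by a change.

### 4.2 Policy

We use the following objects.

- A *dyadic interval* is $I=(a,a+h]$, where $h\in\{1,2,4,\dots\}$ and $a\in\{0,h,2h,\dots\}$. Its *parent* is the dyadic interval of length $2h$ containing it.
- $I$ is a *bin* if $a\ge h$ or $I=\{1\}$. Every bin lies inside one of the *epochs* $\{1\},(1,2],(2,4],(4,8],\dots$
- The *warm-up* of $I$ is $I^-=(a-mh,a]$, and its *window* is $W(I)=I^-\cup I$.
- Let $\lambda=\frac1{24}(2m)^{-4m}$. At time $t\in I$, the expert of bin $I$ predicts $x_t(I)=p(t)$, where $p$ is the polynomial of degree at most $k$ that minimizes
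$$\lambda\sum_{s\in I^-}|y_s-p(s)|^2+\sum_{a<s<t}|y_s-p(s)|^2.\tag{2}$$
- Let $\gamma(I)$ be the number of bins that start at $a+1$ and contain $I$. Put $\beta(I)=2^{-\gamma(I)}$ if $h\ge2$, and $\beta(I)=2^{1-\gamma(I)}$ if $h=1$. These numbers sum to one over the bins with a given start.

> **`Warm-Tree`**: inputs $k$ and $\sigma$.
>
> Set $\eta=1/(4\sigma^2)$ and $w_1(\{1\})=1$. For $t=1,2,\dots$:
>
> 1. Predict $\hat y_t=\sum_{i=1}^m(-1)^{i+1}\binom mi\tilde\theta_{t-i}$.
> 2. Observe $y_t$. For each bin $I\ni t$, set $\Lambda_t(I)=\exp(-\eta(y_t-x_t(I))^2)$.
> 3. Set $Z_t=\sum_{I\ni t}w_t(I)\Lambda_t(I)$ and $q_t(I)=w_t(I)\Lambda_t(I)/Z_t$.
> 4. Record the filtered value $\tilde\theta_t=\sum_{I\ni t}q_t(I)x_t(I)$.
> 5. A bin containing both $t$ and $t+1$ gets $w_{t+1}(I)=q_t(I)$. A bin starting at $t+1$ gets $w_{t+1}(I)=\beta(I)\sum_{I'\text{ ends at }t}q_t(I')$.

Each $w_t$ is a probability vector determined by the past labels. Step 5 passes the weight of finished bins to new ones and favors long bins.

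### 4.3 Performance Guarantees

**Theorem 2.** *Assume (A1) and (A2). For every $n\ge k+2$, $\theta\in\mathbb R^n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, `Warm-Tree` satisfies*
$$R_n\lesssim\min_{0\le r\le k}\rho_r\big(n^r\|D^{r+1}\theta\|_1,\sigma\big)+\sigma^2\log\frac n\delta+\|D^{k+1}\theta\|_2^2+\sum_{t=1}^{k+1}\theta_t^2.$$
*The same bound holds for $\mathbb ER_n$ with $\log n$ in place of $\log(n/\delta)$.*

*Proof sketch.*

1. We build a partition into $O(\rho_r/\sigma^2+\log n)$ bins whose windows have bounded overlap.
2. The experts of this partition have total squared error $O(\sigma^2)$ per bin, plus $\|\nabla^m\theta\|^2$.
3. The filter matches these experts, up to a constant factor and a further $O(\sigma^2)$ per bin.
4. Extrapolation multiplies the filtering error by a constant and adds $O(\|\nabla^m\theta\|^2)$.

**Corollary 3 (Minimax regret).** *Clip the predictions of `Warm-Tree` to $[-B,B]$. Then $\sup_{\theta\in\mathrm{TV}^r(C_n,B)}\mathbb ER_n\lesssim\Psi_r$ for every $r\le k$ and $C_n\ge0$. In particular, under Gaussian noise the minimax regret over $\mathrm{TV}^k(C_n,B)$ is $\asymp\Psi_k$.*

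**Remark (Adaptive optimality).** In the setting of Baby and Wang (2020), where $B$ and $\sigma$ are fixed, the minimax regret is therefore
$$\Theta\big(\min\{n,\ n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}+\log n\}\big).$$
Adapting to the radius, the horizon and all lower orders costs only a constant factor.

**Proposition 4.** *For fixed $k$, the first $n$ rounds of `Warm-Tree` take $O(n\log n)$ arithmetic operations and exponentiations.*

## 5 Extensions

### 5.1 Adapting to an unknown noise level

In the epoch $(\ell,2\ell]$, replace $\sigma^2$ by $s_\ell^2=16\|\nabla^my\|_{J'}^2/|J'|$, where $J'$ is the preceding epoch. Round 1 has a single bin, so it needs no value of $\sigma$. The only remaining input is $k$.

**Theorem 5.** *If the noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ unknown, this policy satisfies the expectation bound of Theorem 2. After clipping, it satisfies Corollary 3.*

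### 5.2 Adversarial labels, heavy tails and strongly convex losses

Now let $y_t\in\mathbb R^d$ be any adapted labels with
$$\mathbb E[|y_t|^2\mid\mathcal F_{t-1}]\le Y^2.\tag{3}$$
This includes every deterministic sequence bounded by $Y$.

> **`Robust-Warm-Tree`**: inputs $k$ and $Y$.
>
> Set $\eta=1/(32Y^2)$. Let $\bar x_t(I)$ be the projection of $x_t(I)$ onto the ball of radius $Y$ about the origin.
>
> 1. Predict $\hat y_t=\sum_{I\ni t}w_t(I)\bar x_t(I)$.
> 2. Observe $y_t$. For each bin $I\ni t$, put $\Delta=\bar x_t(I)-\hat y_t$ and $\zeta=2\eta\langle y_t-\hat y_t,\Delta\rangle$, and set $\Lambda_t(I)=\exp(\zeta-\zeta^2/2-\eta|\Delta|^2/2)$.
> 3. Update the weights by steps 3 and 5 of `Warm-Tree`.

**Theorem 6.** *Under (3), for every fixed $u\in(\mathbb R^d)^n$ and every $r\le k$,*
$$\mathbb E\sum_{t=1}^n\big(|y_t-\hat y_t|^2-|y_t-u_t|^2\big)\lesssim\rho_r\big(n^r\|D^{r+1}u\|_1,Y\big)+Y^2\log n.$$

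The policy is deterministic and runs in time $O(dn\log n)$. For bounded adversarial labels, the bound therefore holds without the expectation, for all $u$ at once.

Taking $u=\theta$ and $Y^2=B^2+\sigma^2$ covers the original problem under martingale difference noise with conditional variance at most $\sigma^2$. No higher moment is needed. Proposition 1 with $B=\sigma=Y/\sqrt2$ shows that the bound, capped at the trivial $4nY^2$, is optimal under (3).

Next consider non-stationary optimization with noisy gradients (Besbes et al., 2015). Let $\mathcal X\subset\mathbb R^d$ be closed and convex. In round $t$, the loss $f_t$ is $\mu$-strongly convex on $\mathcal X$ and may depend on the past. The agent plays $v_t\in\mathcal X$ and sees $g_t$, where
$$\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial f_t(v_t),\qquad\mathbb E[|g_t|^2\mid\mathcal F_{t-1}]\le G^2.$$
Assume that $\mathcal X$ lies in the ball of radius $2G/\mu$ about the origin. If the gradients are bounded by $G$ on $\mathcal X$, this holds automatically after a translation.

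**Corollary 7.** *With one gradient and one Euclidean projection per round, the agent can ensure, for every fixed $u\in\mathcal X^n$ and $r\le k$,*
$$\mathbb E\sum_{t=1}^n\big(f_t(v_t)-f_t(u_t)\big)\lesssim\mu\,\rho_r\big(n^r\|D^{r+1}u\|_1,G/\mu\big)+\frac{G^2}\mu\log n.$$
*With exact gradients, the bound holds surely and for all $u$ at once.*

For $r=0$ and path length $C_n$, the leading term is $(G^4nC_n^2/\mu)^{1/3}$.

### 5.3 Optimality under exact sparsity

**Theorem 8.** *Let $1\le J_n\le n$. Suppose $D^{k+1}\theta$ has at most $J_n$ nonzero entries and $\|\theta\|_\infty\le B$. Under (A1) and (A2), `Warm-Tree` satisfies*
$$\mathbb ER_n\lesssim J_n\big(B^2+\sigma^2\log(en/J_n)\big).$$
*For Gaussian noise and $B\ge\sigma$, this is the order of the minimax regret over such sequences.*

## 6 Conclusion

Forecasting a $\mathrm{TV}^k$ trend costs the offline rate plus three explicit additive terms, and a near-linear time policy attains this without knowing the radius. Our constants grow quickly with $k$ and have not been optimized. We leave open whether (1) holds in all four parameters under finite variance alone, and whether Corollary 7 extends efficiently to exp-concave losses.

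## References

- D. Baby and Y.-X. Wang (2019). Online forecasting of total-variation-bounded sequences. *NeurIPS*.
- D. Baby and Y.-X. Wang (2020). Adaptive online estimation of piecewise polynomial trends. *NeurIPS*; arXiv:2010.00073.
- D. Baby and Y.-X. Wang (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.
- D. Baby and Y.-X. Wang (2023). Second order path variationals in non-stationary online learning. *AISTATS*.
- D. Baby, X. Zhao and Y.-X. Wang (2021). An optimal reduction of TV-denoising to adaptive online learning. *AISTATS*.
- O. Besbes, Y. Gur and A. Zeevi (2015). Non-stationary stochastic optimization. *Oper. Res.*
- L. Birgé and P. Massart (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.*
- M. Birman and M. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*
- O. Catoni (2012). Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.*
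- S. Chatterjee and S. Goswami (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.
- A. Cohen, W. Dahmen, I. Daubechies and R. DeVore (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*
- A. Cutkosky (2020). Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- A. Dalalyan and A. Tsybakov (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.*
- D. Donoho and I. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*
- P. Gaillard and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- D. Hsu, S. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*
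- S. Kozat, A. Singer and G. Zeitler (2007). Universal piecewise linear prediction via context trees. *IEEE Trans. Signal Process.*
- G. Leung and A. Barron (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*.
- P. Liautaud, P. Gaillard and O. Wintenberger (2025). Minimax adaptive online nonparametric regression over Besov spaces. *NeurIPS*.
- E. Mammen and S. van de Geer (1997). Locally adaptive regression splines. *Ann. Statist.*
- A. Moulin, E. Esposito and D. van der Hoeven (2025). When lower-order terms dominate. arXiv:2506.01722.
- A. Rakhlin and K. Sridharan (2014). Online nonparametric regression. *COLT*.
- C.-H. Rhee and P. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- R. J. Tibshirani (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.*
- J. Veness, M. White, M. Bowling and A. György (2013). Partition tree weighting. *DCC*; arXiv:1211.0587.
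- Yibo Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang (2026). From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.
- Y.-H. Wang, P. Zhao and Z.-H. Zhou (2026). On the relation between interval regret and dynamic regret. arXiv:2609.34423.
- F. Willems, Y. Shtarkov and T. Tjalkens (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory*.
- O. Wintenberger (2017). Optimal learning with Bernstein online aggregation. *Mach. Learn.*
- W. Yang, Y. Wang, P. Zhao and L. Zhang (2024). Universal online convex optimization with 1 projection per round. *NeurIPS*.
- Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*

## Appendix A. Background

We use two standard inequalities.

**Van Trees** (Gill and Levit, 1995). Let $\vartheta$ have density $B^{-1}\cos^2(\pi x/2B)$ on $[-B,B]$. Every estimator of $\vartheta$ from $t\ge0$ conditionally independent $N(\vartheta,\sigma^2)$ observations has mean squared error at least $(t/\sigma^2+\pi^2/B^2)^{-1}$.

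**Azuma–Hoeffding.** Suppose $\ell$ adapted events each have conditional probability at least $1/2$ given the past. Then fewer than $\ell/4$ of them occur with probability at most $e^{-\ell/8}$.

## Appendix B. Analysis

Polynomials have degree at most $k$. In B.1 and B.2, sequences and coefficients may be $\mathbb R^d$-valued. For an interval $J$ with $|J|\ge m$, we write $\Pi_Jy$ for the least squares polynomial fit to $y$ on $J$.

### B.1 The experts and their weights

Put $\Gamma=(2m)^{4k+2}$, so that $\lambda=1/(96m^2\Gamma)$.

**Lemma 9 (warm start).** *Let $I=(a,a+h]$ be a bin, and write $x_t=x_t(I)$.*

*(a) If $J\subset W(I)$ is an interval with $|J|\ge\max\{m,h\}$, then every polynomial $p$ satisfies $\max_{s\in W(I)}|p(s)|^2\le\Gamma\|p\|_J^2/h$.*

*(b) We have $x_t=\sum_{s\in W(I),\,s<t}\kappa^I_{t,s}y_s$, with deterministic weights $|\kappa^I_{t,s}|\le\Gamma/(\lambda h)$. These weights reproduce polynomials.*

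*(c) If $h\ge m$, then*
$$\|y-x\|_I^2\le\|y-\Pi_Iy\|_I^2+\lambda\|\Pi_{I^-}y-\Pi_Iy\|_{I^-}^2+\frac\Gamma{\lambda h}\|y-x\|_I^2.$$

*Proof.* (a) Let $g=\lfloor|J|/m\rfloor\ge h/(2m)$. The interval $J$ contains $g$ disjoint arithmetic progressions, each with $m$ terms and step $g$. For each progression $A$, the Lagrange basis polynomials are bounded on $W(I)$ by $((m+1)h/g)^k\le(2m)^{2k}$. Hence $|p(s)|^2\le m(2m)^{4k}\|p\|_A^2$. Average over the $g$ progressions.

(b) Let $\phi_s=(1,s,\dots,s^k)^\top$. Let $\omega_s=\lambda$ on $I^-$ and $\omega_s=1$ on $I$, and put $A_t=\sum_{s\in W(I),\,s<t}\omega_s\phi_s\phi_s^\top$. The least squares weights are $\kappa^I_{t,s}=\omega_s\phi_t^\top A_t^{-1}\phi_s$, and they reproduce polynomials. By (a) with $J=I^-$, every $s\in W(I)$ satisfies
$$\phi_s^\top A_t^{-1}\phi_s=\sup_{c\ne0}\frac{(c^\top\phi_s)^2}{c^\top A_tc}\le\frac\Gamma{\lambda h}.$$
Cauchy–Schwarz gives the bound on the weights.

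(c) Let $F_t$ be the minimum of (2). For scalar labels, (2) equals $F_t+(c-c_t)^\top A_t(c-c_t)$, where $c$ is the coefficient vector and $c_t$ the minimizer. Adding the term for time $t$ and minimizing gives
$$F_{t+1}-F_t=\frac{|y_t-x_t|^2}{1+\phi_t^\top A_t^{-1}\phi_t}\ge\Big(1-\frac\Gamma{\lambda h}\Big)|y_t-x_t|^2.$$
The same holds for vector labels, by summing over coordinates. Also,
$$F_{a+1}=\lambda\|y-\Pi_{I^-}y\|_{I^-}^2,\qquad F_{a+h+1}\le\lambda\|y-\Pi_Iy\|_{I^-}^2+\|y-\Pi_Iy\|_I^2.$$
Sum over $t\in I$ and apply Pythagoras on $I^-$. ∎

The expert of a singleton interpolates the previous $m$ labels, so
$$x_t(\{t\})=y_t-\nabla^my_t.\tag{4}$$

A *partition* $\mathcal P$ is a family of disjoint bins that each meet $[n]$ and together cover it. The last bin may extend past $n$. Write $I(t)$ for the member containing $t$. A *stretch* is a nonempty interval $J=(n_0,n_1]\subset[n]$ with $n_0\in\{0,1,2,4,8,\dots\}$. Define
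$$H(\mathcal P,J)=\sum_{I\in\mathcal P,\ I\cap J\ne\emptyset}\gamma(I).$$
This is at least the number of members that meet $J$. Different members have different starts, so no bin is counted twice. In particular, $H(\mathcal P,J)\le2\ell$ if $J$ lies in the epoch $(\ell,2\ell]$.

**Lemma 10 (tree weights).** *For any positive factors $\Lambda_t(I)$, any partition $\mathcal P$ and any stretch $J$,*
$$\prod_{t\in J}Z_t\ge2^{-H(\mathcal P,J)}\prod_{t\in J}\Lambda_t(I(t)).$$

*Proof.* No bin crosses an epoch boundary, so $w_{n_0+1}=\beta$. If $I(t+1)=I(t)$, then $w_{t+1}(I(t+1))=q_t(I(t))$. Otherwise, $w_{t+1}(I(t+1))\ge\beta(I(t+1))\,q_t(I(t))$. Multiply the identities $Z_t=\Lambda_t(I(t))\,w_t(I(t))/q_t(I(t))$ over $t\in J$, and use $q_{n_1}\le1$ and $\beta\ge2^{-\gamma}$. ∎

### B.2 Connecting dyadic partitions and higher order total variation

Fix a sequence $u$, an order $r\le k$, a scale $\tau>0$ and a set $S\subset[n]$ containing $1$. Define
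$$V=\sum_{t\in[n]\setminus S}|\nabla^{r+1}u_t|,\qquad N=|S|\log\frac{en}{|S|}+n^{\frac{2r+1}{2r+3}}(V/\tau)^{\frac2{2r+3}}.$$
If $S=[m]$ or $S=[m]\cup\{n\}$, then $V\le\|D^{r+1}u\|_1$, and so
$$\tau^2N\lesssim\rho_r(n^r\|D^{r+1}u\|_1,\tau)+\tau^2\log n.\tag{5}$$

Let $\nu$ be the measure on $\mathbb Z$ with infinite mass at each point of $S$, mass $|\nabla^{r+1}u_t|$ at each $t\in[n]\setminus S$, and no other mass. For $j\ge0$ and a dyadic interval $I=(a,a+h]$, set
$$L_j=3m(j+1),\qquad\tau_j=2^{-j(r+3/2)}\tau,\qquad U_j(I)=\{t:|t-a|\le L_jh\}\supset W(I).$$
Call $I$ *$j$-heavy* if $h\ge2$ and $h^{r+1/2}\nu(U_j(I))>\tau_j$.

The parent of a $j$-heavy interval is $j$-heavy. Every $(0,h]$ with $h\ge2$ is $j$-heavy, because $1\in S$. No singleton is heavy. Hence the maximal dyadic intervals that meet $[n]$ and are not $j$-heavy form a partition $\mathcal P_j$. Since $j$-heavy implies $(j+1)$-heavy, $\mathcal P_{j+1}$ refines $\mathcal P_j$.

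**Lemma 11 (graded partitions).**

*(a) $H(\mathcal P_j,[n])\lesssim(j+1)2^jN$.*

*(b) Each integer lies in at most $4m$ of the windows $W(I)$, $I\in\mathcal P_j$.*

*(c) If $I\in\mathcal P_j$ and $|I|\ge2$, then $W(I)$ avoids $S$, $I^-\subset[n]$, and $I^-$ is a union of members of $\mathcal P_{j+1}$.*

*(d) For each such $I$, some polynomial $p_I$ satisfies $\|u-p_I\|_{W(I)\cap[n]}\lesssim\tau_j$.*

*Proof.* (a) Let $J$ be a stretch. Each bin counted in $H(\mathcal P_j,J)$ meets $J$, has length at most $n$, and has a $j$-heavy parent. Thus
$$H(\mathcal P_j,J)\le2\,\#\{j\text{-heavy intervals of length at most }2n\text{ that meet }J\}.\tag{6}$$
Fix a length $h\le2n$. At most $2n/h$ dyadic intervals of this length meet $[n]$, and each integer lies in at most $2L_j+1$ of their sets $U_j(I)$. So at most $(2L_j+1)|S|$ of these sets meet $S$, and at most $(2L_j+1)h^{r+1/2}V/\tau_j$ of the other intervals are heavy. The count in (6) is therefore at most
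$$(2L_j+1)\sum_{h=2,4,8,\dots}\Big(\min\{2n/h,|S|\}+\min\{2n/h,\ h^{r+1/2}V/\tau_j\}\Big).$$
Splitting at $h=n/|S|$ bounds the first sum by a constant times $|S|\log(en/|S|)$. The second sum vanishes if $V=0$. Otherwise, split it at $h_*=(n\tau_j/V)^{2/(2r+3)}$. Both halves are bounded by geometric series, with total
$$\lesssim n/h_*=2^jn^{\frac{2r+1}{2r+3}}(V/\tau)^{\frac2{2r+3}}.$$

(b) Let $I=(a,a+h]\in\mathcal P_j$. Its parent $I^\uparrow$ is $j$-heavy. Let $I'=(a',a'+h']$ be a dyadic interval whose window meets $W(I)$. Then $|a-a'|\le m(h+h')$, so every $t\in U_j(I^\uparrow)$ satisfies
$$|t-a'|\le(2L_j+1+m)h+mh'.\tag{7}$$
If $h'\ge4h$, the right side is at most $(L_j/2+3m/2)h'\le L_jh'$. Then $U_j(I^\uparrow)\subset U_j(I')$, so $I'$ is $j$-heavy and is not in $\mathcal P_j$. Hence the members whose windows contain a given integer have at most two different lengths. There are at most $m+1$ of each length.

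(c) The window avoids $S$ because $I$ is not heavy. In particular it avoids $1$, and since $I$ meets $[n]$, we get $I^-\subset[n]$. If $h'\ge2h$, the right side of (7) is at most $(L_j+2m)h'\le L_{j+1}h'$, so $I'$ is $(j+1)$-heavy. Every member of $\mathcal P_{j+1}$ that meets $I^-$ thus has length at most $h$. It lies inside $I^-$, which is a union of dyadic intervals of length $h$.

(d) Let $p_I$ have degree at most $r$ and interpolate $u$ at the first $r+1$ points of $W(I)$. At the later points of $W(I)\cap[n]$, we have $\nabla^{r+1}(u-p_I)=\nabla^{r+1}u$. Summing $r+1$ times gives $|u_t-p_I(t)|\le|W(I)|^r\nu(W(I))$. The norm in question is therefore at most $((m+1)h)^{r+1/2}\nu(U_j(I))\lesssim\tau_j$. ∎

### B.3 Bounding the Regret

Apply B.2 with $u=\theta$ and $\tau=\sigma$, and use the partition $\mathcal P_0$, which is deterministic. Write $H(J)=H(\mathcal P_0,J)$ and $\xi_t=x_t(I(t))-\theta_t$.

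**Lemma 12 (expert error).** *For every stretch $J$,*
$$\mathbb E\|\xi\|_J^2\lesssim\sigma^2H(J)+\|\nabla^m\theta\|_J^2.$$
*With probability at least $1-\delta$, the same bound holds for $\|\xi\|_J^2$ after adding $\sigma^2\log(1/\delta)$.*

*Proof.* Let $K$ be the matrix with entries $\kappa^{I(t)}_{t,s}$ for $t\in J$ and $s\in[n]$, with undefined entries set to zero. On $J$ we have $\xi=(K\theta-\theta)+K\epsilon$.

By Lemma 9(b), the rows belonging to one bin contribute $\lesssim1$ to $\|K\|_F^2$, and $\|Kv\|_{I\cap J}\lesssim\|v\|_{W(I)\cap[n]}$ for every $v$. With Lemma 11(b), this gives
$$\|K\|_F^2\lesssim H(J),\qquad\|K\|_{\rm op}\lesssim1.$$

On a bin with $|I|\ge2$, the bias $K\theta-\theta$ equals $K(\theta-p_I)-(\theta-p_I)$. Its norm there is $\lesssim\sigma$ by Lemma 11(d). On a singleton, the bias is $-\nabla^m\theta_t$ by (4). The noise variables are uncorrelated with variance at most $\sigma^2$, so $\mathbb E\|K\epsilon\|_J^2\le\sigma^2\|K\|_F^2$. This proves the first claim.

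For the tail we follow Hsu et al. (2012), and may assume $K\neq0$. Iterating (A1) gives $\mathbb Ee^{\langle v,\epsilon\rangle}\le e^{\sigma^2\|v\|^2/2}$ for fixed $v$. Let $\mathsf g$ be an independent standard Gaussian vector, and put $s=1/(4\sigma^2\|K\|_{\rm op}^2)$. Then
$$\mathbb Ee^{s\|K\epsilon\|_J^2}=\mathbb Ee^{\sqrt{2s}\langle K^\top\mathsf g,\epsilon\rangle}\le\mathbb Ee^{s\sigma^2\|K^\top\mathsf g\|^2}=\det(\mathrm{Id}-2s\sigma^2KK^\top)^{-1/2}\le e^{2s\sigma^2\|K\|_F^2}.$$
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. Markov's inequality finishes the proof. ∎

**Lemma 13 (filtering error).** *Suppose that throughout the stretch $J=(n_0,n_1]$ the policy uses a single $\mathcal F_{n_0}$-measurable rate $\eta>0$. On the event $\{\eta\le1/(4\sigma^2)\}$,*
$$\mathbb E\Big[\exp\Big(\frac\eta4\big(\|\tilde\theta-\theta\|_J^2-3\|\xi\|_J^2\big)\Big)\,\Big|\,\mathcal F_{n_0}\Big]\le2^{H(J)/2}.$$

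*Proof.* For $t\in J$, let $e_I=x_t(I)-\theta_t$, which is $\mathcal F_{t-1}$-measurable. Then $e^{\eta\epsilon_t^2}\Lambda_t(I)=\exp(2\eta e_I\epsilon_t-\eta e_I^2)$. Jensen's inequality under $q_t$ gives
$$e^{\eta\epsilon_t^2}Z_t\exp\Big(\frac\eta2(\tilde\theta_t-\theta_t)^2\Big)\le\sum_{I\ni t}w_t(I)\exp\Big(2\eta e_I\epsilon_t-\frac\eta2e_I^2\Big).$$
By (A1), the right side has conditional mean at most one, since $2\eta^2\sigma^2\le\eta/2$. Multiply over $t\in J$ and apply Lemma 10. With $M=\sum_{t\in J}\xi_t\epsilon_t$, this yields
$$\mathbb E\Big[\exp\Big(\frac\eta2\|\tilde\theta-\theta\|_J^2-\eta\|\xi\|_J^2+2\eta M\Big)\,\Big|\,\mathcal F_{n_0}\Big]\le2^{H(J)}.$$
By (A1) again, $\mathbb E[\exp(-2\eta M-\frac\eta2\|\xi\|_J^2)\mid\mathcal F_{n_0}]\le1$. Combine the two bounds by Cauchy–Schwarz. ∎

**Proof of Theorem 2.** Jensen's inequality and Lemma 13 give $\mathbb E\|\tilde\theta-\theta\|_J^2\le3\mathbb E\|\xi\|_J^2+8\sigma^2H(J)$. By Lemma 12, every stretch satisfies
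$$\mathbb E\|\tilde\theta-\theta\|_J^2\lesssim\sigma^2H(J)+\|\nabla^m\theta\|^2.\tag{8}$$
Using Markov's inequality and a union bound instead, the same bound holds with probability $1-\delta$ after adding $\sigma^2\log(2/\delta)$.

Step 1 of the policy gives
$$\hat y_t-\theta_t=\sum_{i=1}^m(-1)^{i+1}\binom mi(\tilde\theta_{t-i}-\theta_{t-i})-\nabla^m\theta_t.\tag{9}$$
Hence $\sqrt{R_n}\le2^m\|\tilde\theta-\theta\|+\|\nabla^m\theta\|$. With $J=[n]$ and Lemma 11(a), we obtain
$$\mathbb ER_n\lesssim\sigma^2N+\|\nabla^m\theta\|^2,\tag{10}$$
together with its high-probability version. Take $S=[m]$ and the best $r$, and apply (5). Finally, $\|\nabla^m\theta\|^2\lesssim\|D^m\theta\|_2^2+\sum_{t\le m}\theta_t^2$. ∎

**Proof of Corollary 3.** Clipping cannot increase any error, and it ensures $R_n\le4nB^2$. Put $x=nB^2/\sigma^2$, and let $n_0$ be the least element of $\{1,2,4,\dots\}$ with $n_0\ge\sigma^2/B^2$.

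If $n_0\ge n$, then $x\le2$, so $4nB^2\lesssim\sigma^2\log(1+x)$ and we are done.

Otherwise $1<n/n_0\le x$. The first $n_0+m$ rounds cost at most $4(n_0+m)B^2\lesssim\sigma^2+B^2$. Later forecasts use $\tilde\theta$ only on $J=(n_0,n]$. By (8) and (9), their expected cost is $\lesssim\sigma^2H(J)+\|\nabla^m\theta\|^2$.

Take $S=[m]$. If $I=(a,a+h]$ meets $J$ and $U_0(I)$ meets $S$, then
$$n_0<a+h\le m+3mh+h\le5mh.$$
Such intervals therefore contribute $\lesssim\log(en/n_0)\lesssim\log(1+x)$ to (6). The other heavy intervals are counted as in Lemma 11(a). So
$$\sigma^2H(J)\lesssim\sigma^2\log(1+x)+\rho_r(C_n,\sigma).$$
Lastly, $\|\nabla^m\theta\|^2\lesssim\|\nabla^{r+1}\theta\|^2\lesssim B^2+BC_n/n^r$, because $|\nabla^{r+1}\theta_t|\le2^{r+1}B$. This proves the upper bound, and Proposition 1 gives the lower bound. ∎

**Proof of Proposition 4.** Setting up the normal equations for a bin of length $h$ costs $O(h)$. At most $n/h$ such bins start by time $n$, and there are at most $1+\log_2n$ lengths. Each round then updates and solves at most $1+\log_2n$ systems of size $m$, and updates as many weights. ∎

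### B.4 The lower bound

**Proof of Proposition 1.** In this proof, put $V=C_n/n^k$ and
$$N_0=\rho_k(C_n,\sigma)/\sigma^2=n\big(V/(n\sigma)\big)^{2/(2k+3)}.$$
It suffices to prove a lower bound for each summand of (1), capped at $nB^2$. Each bound uses a prior supported on the class.

*(i) The first value.* If $\theta$ is the constant $\pm B$ with a uniform sign, round 1 costs at least $B^2$.

*(ii) The initial level.* Let $\theta$ be constant, with the prior of Appendix A. The expected regret is at least
$$\sum_{t=0}^{n-1}\frac{\sigma^2}{t+\pi^2\sigma^2/B^2}\ge\sigma^2\log\Big(1+\frac{nB^2}{\pi^2\sigma^2}\Big)\ge\frac{\sigma^2}{\pi^2}\log\Big(1+\frac{nB^2}{\sigma^2}\Big).$$

*(iii) Surprises.* Let $\ell=\min\{n,\lfloor V/(2^mB)\rfloor\}$. Give the first $\ell$ entries independent uniform values $\pm B$, and set the rest to zero. Then $\|D^m\theta\|_1\le2^m\ell B\le V$, and the expected regret is at least $\ell B^2$. With (i), this gives a lower bound $\gtrsim\min\{nB^2,BV\}$.

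*(iv) The offline cost.* We must bound the regret below by a constant times $\min\{nB^2,\sigma^2N_0\}$.

If $N_0\le2m$, this follows from (ii).

If $N_0\ge n$, then $V\ge n\sigma$ and $\sigma^2N_0\le\sigma V$. For $B\ge\sigma$ we get $\sigma^2N_0\le BV$, and for $B<\sigma$ we get $nB^2\le BV$. In both cases (iii) suffices.

Otherwise, let $h=\lceil n/N_0\rceil$, so that $h\le2n/N_0\le n/m$. Let $\psi$ be $h^{-k}$ times the $m$-fold convolution of the indicator of $\{0,\dots,h-1\}$. Then $0\le\psi\le1$, $\sum_t\psi_t=h$, and $\psi$ is supported on at most $mh$ consecutive points. Consequently $h/m\le\|\psi\|_2^2\le h$. Differencing each factor of the convolution gives $\|\nabla^m\psi\|_1=2^mh^{-k}$.

Place $M=\lfloor n/(mh)\rfloor$ disjoint translates $\psi_i$ in $[n]$. Let $\theta=\alpha\sum_i\varsigma_i\psi_i$, with independent uniform signs $\varsigma_i$ and $\alpha=2^{-m}\min\{B,\sigma/\sqrt h\}$. Then $\|\theta\|_\infty\le B$ and $\|D^m\theta\|_1\le n\sigma h^{-k-3/2}\le V$.

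Since $\alpha\|\psi\|_2\le\sigma$, any guess of $\varsigma_i$ from all $n$ labels errs with probability at least $\mathbb P(N(0,1)>1)$. Apply this to the sign of $\langle\hat y,\psi_i\rangle$. A wrong sign costs at least $\alpha^2\|\psi\|_2^2$ on the support of $\psi_i$. The expected regret is therefore
$$\gtrsim M\alpha^2h\gtrsim\min\{nB^2,\sigma^2N_0\}.\qquad∎$$

## Appendix C. Proofs for the extensions

### C.1 Unknown noise level

**Proof of Theorem 5.** Both expectation bounds were derived from (8) and (9), so it suffices to prove (8) for the new policy. In round 1, the squared filtering error is $\theta_1^2=(\nabla^m\theta_1)^2$.

Consider a later epoch, truncated to $J=(\ell,\min\{2\ell,n\}]$. Its predecessor has $|J'|\ge\ell/2$, and $s_\ell>0$ almost surely. Let $\mathcal E=\{s_\ell\ge\sigma\}\in\mathcal F_\ell$.

*On $\mathcal E$.* Lemma 13 and Jensen's inequality give
$$\mathbb E\big[\|\tilde\theta-\theta\|_J^2\mathbf 1_{\mathcal E}\big]\le3\mathbb E\|\xi\|_J^2+8H(J)\,\mathbb Es_\ell^2\lesssim\sigma^2H(J)+\|\nabla^m\theta\|_{J\cup J'}^2.$$
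Here we used Lemma 12, the bound $\mathbb Es_\ell^2\lesssim\sigma^2+\|\nabla^m\theta\|_{J'}^2/\ell$, and $H(J)\le2\ell$.

*Off $\mathcal E$.* Given $\mathcal F_{t-1}$, the variable $\nabla^my_t$ is Gaussian with variance $\sigma^2$. So $|\nabla^my_t|\ge\sigma/2$ has conditional probability at least $1/2$. If this occurs for a quarter of the times in $J'$, then $\mathcal E$ holds. Hence $\mathbb P(\mathcal E^c)\le e^{-\ell/16}$.

For any $\eta$, Jensen's inequality under $q_t$ gives $\exp(\eta(\tilde\theta_t-y_t)^2)\le1/Z_t$. Apply Lemma 10 to the partition into singletons and use (4):
$$\|\tilde\theta-y\|_J^2\le\|\nabla^my\|_J^2+8\ell s_\ell^2.$$
On $\mathcal E^c$ it follows that
$$\|\tilde\theta-\theta\|_J^2\lesssim\|\nabla^m\theta\|_J^2+\ell\sigma^2+\|\epsilon\|_{(\ell-m,\ell]}^2+\|\epsilon\|_J^2.$$
The noise on $J$ is independent of $\mathcal E$. Thus
$$\mathbb E\big[\|\tilde\theta-\theta\|_J^2\mathbf 1_{\mathcal E^c}\big]\lesssim\|\nabla^m\theta\|_J^2+\sigma^2(1+\ell e^{-\ell/16})\lesssim\|\nabla^m\theta\|_J^2+\sigma^2H(J).$$
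Since $H$ is additive over epochs, summing proves (8). ∎

### C.2 Adversarial and heavy-tailed labels

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Lemma 14 (aggregation with two moments).** *Under (3), for every fixed partition $\mathcal P$,*
$$\mathbb E\|y-\hat y\|^2\le\mathbb E\sum_{t=1}^n|y_t-\bar x_t(I(t))|^2+32Y^2H(\mathcal P,[n]).$$

*Proof.* Fix $t$ and a bin $I\ni t$. We have $\mathbb E_t|y_t-\hat y_t|^2\le4Y^2$ and $|\Delta|\le2Y$. Hence $\mathbb E_t\zeta^2\le\eta|\Delta|^2/2\le1/16$, and so $|\mathbb E_t\zeta|\le1/4$.

For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. This follows from $\log(1+x)\ge x-x^2/2$ when $x\ge0$, and from $e^x\le1+x+x^2/2$ when $x\le0$. Therefore
$$\mathbb E_te^{\zeta-\zeta^2/2}\le1+\mathbb E_t\zeta+\eta|\Delta|^2/4\le(1+\mathbb E_t\zeta)\,e^{\eta|\Delta|^2/2}.$$
Thus $\mathbb E_t\Lambda_t(I)\le1+\mathbb E_t\zeta$. The $w_t$-average of $\zeta$ over the bins is zero, so $\mathbb E_tZ_t\le1$ and $\mathbb E\log Z_t\le0$.

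On the other hand,
$$\mathbb E_t\log\Lambda_t(I)\ge\mathbb E_t\zeta-\eta|\Delta|^2=\eta\,\mathbb E_t\big[|y_t-\hat y_t|^2-|y_t-\bar x_t(I)|^2\big].$$
Take logarithms and expectations in Lemma 10. ∎

The next proof averages over scales with geometric weights. This device is related to the debiasing of Rhee and Glynn (2015) and to the unbiased random comparators of Yibo Wang et al. (2026). Here the averaging must also pay for the warm starts.

**Proof of Theorem 6.** Apply B.2 to $u$ with $\tau=Y$ and $S=[m]\cup\{n\}$. Since $n\in S$, all members of every $\mathcal P_j$ lie in $[n]$.

Let $Q_j$ be the orthogonal projection onto sequences that are polynomial on each member of $\mathcal P_j$. The ranges of these projections increase with $j$. Define
$$z=y-u,\qquad E_j=\mathbb E\|Q_jz\|^2,\qquad H_j=H(\mathcal P_j,[n]),\qquad b_j^2=\sum_{I\in\mathcal P_j,\,|I|\ge2}\|u-p_I\|_{W(I)}^2.$$
The $E_j$ are bounded by $\mathbb E\|z\|^2<\infty$. Lemma 11 gives
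$$H_j\lesssim(j+1)2^jN,\qquad\|u-Q_ju\|^2\le b_j^2\lesssim\tau_j^2H_j\lesssim(j+1)4^{-j}Y^2N.\tag{11}$$
Let $\mathcal R=\mathbb E\|y-\hat y\|^2-\mathbb E\|z\|^2$ be the quantity to be bounded.

*Step 1: one scale.* A bin with $|I|\le m$ contributes at most $4mY^2$ to the sum in Lemma 14.

Consider a longer bin. Projecting $x_t(I)$ onto the ball cannot increase its conditional expected loss, because $|\mathbb E_ty_t|\le Y$. Lemma 9(b) and Minkowski's inequality give $\mathbb E|y_t-x_t(I)|^2\lesssim Y^2$. So the last term of Lemma 9(c) has expectation $\lesssim Y^2$.

Therefore, with $c$ depending only on $k$,
$$\mathbb E\|y-\hat y\|^2\le\mathbb E\|y-Q_jy\|^2+\lambda\sum_{I\in\mathcal P_j,\,|I|>m}\mathbb E\|\Pi_{I^-}y-\Pi_Iy\|_{I^-}^2+cY^2H_j.\tag{12}$$

*Step 2: the cost of warm starts.* Let $I\in\mathcal P_j$ have $|I|>m$. Subtract $p_I$ from both fits and apply Lemma 9(a) with $J=I$:
$$\|\Pi_{I^-}y-\Pi_Iy\|_{I^-}^2\le2\|\Pi_{I^-}(y-p_I)\|_{I^-}^2+2m\Gamma\|\Pi_I(y-p_I)\|_I^2.$$
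Both $I^-$ and $I$ are unions of members of $\mathcal P_{j+1}$, by Lemma 11(c) and refinement. Hence $\|\Pi_Jz\|_J\le\|Q_{j+1}z\|_J$ for $J\in\{I^-,I\}$. Writing $y-p_I=z+(u-p_I)$, we get
$$\|\Pi_{I^-}y-\Pi_Iy\|_{I^-}^2\le4m\Gamma\big(\|Q_{j+1}z\|_{W(I)}^2+\|u-p_I\|_{W(I)}^2\big).$$
Now $4m\Gamma\lambda=1/(24m)$, and the windows overlap at most $4m$ times. So the middle term of (12) is at most $E_{j+1}/6+b_j^2$.

*Step 3: the fit.* Expanding the square gives
$$\|y-Q_jy\|^2-\|z\|^2=-\|Q_jz\|^2+\|u-Q_ju\|^2+2\langle u-Q_ju,z\rangle.$$
By (11), $u-Q_ju=\sum_{i\ge j}(Q_{i+1}-Q_i)u$. The $i$-th summand lies in the range of $Q_{i+1}$ and has norm at most $b_i$. So its expected inner product with $z$ is at most $b_i\sqrt{E_{i+1}}$. For every $j\ge0$, we obtain
$$\mathcal R\le-E_j+\frac16E_{j+1}+2\sum_{i\ge j}b_i\sqrt{E_{i+1}}+2b_j^2+cY^2H_j.\tag{13}$$

*Step 4: cancellation.* Multiply (13) by $3^{-j}$ and sum over $j\ge0$. Put $A=\sum_{j\ge0}3^{-j}E_j<\infty$. The first term contributes $-A$, and the second at most $A/2$. The third contributes at most
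$$3\sum_{i\ge0}b_i\sqrt{E_{i+1}}\le\frac A2+\frac92\sum_{i\ge0}3^{i+1}b_i^2.$$
The terms in $A$ cancel. By (11),
$$\mathcal R\lesssim\sum_{j\ge0}\big(3^jb_j^2+3^{-j}Y^2H_j\big)\lesssim Y^2N\sum_{j\ge0}(j+1)\big((3/4)^j+(2/3)^j\big)\lesssim Y^2N.$$
Apply (5). ∎

**Proof of Corollary 7.** We use the domain reduction of Cutkosky (2020) and Yang et al. (2024), written in terms of labels.

Run `Robust-Warm-Tree` with $Y=3G/\mu$. Play $v_t$, the projection of $\hat y_t$ onto $\mathcal X$, and let $y_t'=v_t-g_t/\mu$. Feed back as $y_t$ the projection of $y_t'$ onto
$$\mathcal H_t=\{v:\langle\hat y_t-v_t,v-v_t\rangle\le0\}\supset\mathcal X.$$
This has the closed form $y_t=y_t'-\alpha_t(\hat y_t-v_t)$ with $\alpha_t\ge0$. Since $v_t\in\mathcal H_t$, we have $|y_t-v_t|\le|g_t|/\mu$, so (3) holds. For $u_t\in\mathcal X$,
$$\begin{aligned}\frac2\mu\langle g_t,v_t-u_t\rangle-|v_t-u_t|^2&=|v_t-y_t'|^2-|u_t-y_t'|^2\\&\le|v_t-y_t|^2-|u_t-y_t|^2\\&\le|\hat y_t-y_t|^2-|u_t-y_t|^2.\end{aligned}$$
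The gap in the first inequality is $2\alpha_t\langle\hat y_t-v_t,v_t-u_t\rangle\ge0$. The second holds because $y_t\in\mathcal H_t$. By strong convexity, $f_t(v_t)-f_t(u_t)$ is at most $\mu/2$ times the conditional mean of the left side. Sum over $t$ and apply Theorem 6.

With exact gradients, $|y_t|\le Y$ surely. We may then apply Theorem 6 to the realized labels, viewed as a deterministic sequence. ∎

### C.3 Exact sparsity

**Proof of Theorem 8.** In (10), take $r=k$ and $S=[m]\cup\{t\in[n]:\nabla^m\theta_t\ne0\}$. Then $V=0$ and $|S|\le J_n+m$. Hence $N\lesssim J_n\log(en/J_n)$ and $\|\nabla^m\theta\|^2\lesssim J_nB^2$, which proves the upper bound.

For the lower bound, split $[n]$ into $M=\lceil J_n/m\rceil$ intervals, each of length at least $\lfloor n/M\rfloor$. Let $\theta$ be constant on each interval, with independent values. Then $D^m\theta$ has at most $m(M-1)\le J_n$ nonzero entries, and labels from earlier intervals carry no information about the current value.

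Apply constructions (i) and (ii) of B.4 on every interval. For $B\ge\sigma$, they give the lower bounds $MB^2$ and $\pi^{-2}M\sigma^2\log(1+\lfloor n/M\rfloor)$. Their maximum is $\gtrsim J_n(B^2+\sigma^2\log(en/J_n))$. ∎
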